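# Uniformization Has the Optimal Sample Exponent for Entropy Estimation over Convex Classes of Bounded Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential entropy can be estimated by learning a map that sends the data to a uniform distribution and averaging its log-Jacobian. This appears wasteful in high dimension, because a whole distribution is learned in order to obtain one number. We show that over convex classes almost nothing is wasted.

Consider any convex class of densities on the unit cube, bounded by $B\ge e$. For every $\delta,\gamma\in(0,1)$ there is an $\varepsilon>0$ with the following property. If some estimator attains error $\varepsilon$ over the class with $N$ samples, then uniformization attains error $\delta$ with $O((N\log^2B)^{1+\gamma})$ samples. Both $\varepsilon$ and the implied constant depend only on $\delta$ and $\gamma$. No smoothness, positivity or product structure is assumed.

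When $\delta$ and $B$ are fixed, one can take $\gamma=O(1/\log(1/\varepsilon))$, and this order cannot be improved in general. The results concern sample size and place no limit on computation.

## 1. Introduction

Entropy measures the uncertainty of a random vector, and estimates of it are used in goodness-of-fit testing, time series analysis and experimental design. For a density $p$ it is
$$H(p)=-\int p(x)\log p(x)\,dx .$$
We study its estimation from independent samples.

Two kinds of method are in use. Direct methods, such as nearest neighbor estimators [2, 3] and bias-corrected kernel estimators [4], do not need a consistent estimate of $p$. Model-based methods learn a density, or equivalently a map to a reference distribution, and report a cross-entropy [5].

Ao and Li [1] combined the two. They push the samples toward the uniform distribution with a normalizing flow, a step they call *uniformization*, and correct the result with a nearest neighbor estimator. Their aim is an estimator that works in high dimension. Their guarantees assume that the flow has been learned accurately.

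This raises a basic question: can the entropy be estimated from far fewer samples than are needed to learn a uniformizing map? The answer is known for particular classes.

- For smooth positive densities in fixed dimension, entropy can be estimated at a faster rate than the Kullback–Leibler risk of density estimation when the smoothness is low; see [6, 4].
- On an alphabet of size $S$ at fixed accuracy, the saving is only a factor $\log S$ [7, 8, 9].

The lower bounds behind these results perturb many cells independently, often with matched moments [10]. A general class contains no such family of perturbations.

General comparisons between testing and learning lose a power of the sample size. Gerber and Polyanskiy [11] observed a quadratic relation in several models. Jia and Polyanskiy [12] proved one side of it, up to logarithms, for orthosymmetric convex Gaussian sequence models. Kothari and Livni [13] convert a refutation algorithm into an agnostic learner at cubic cost.

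The main goal of this work is a nearly linear comparison for entropy. We prove that over every convex class of densities on the cube bounded by $B$, an $N$-sample estimator with a sufficiently small constant error implies that uniformization succeeds with $O((N\log^2B)^{1+\gamma})$ samples. The required error depends only on $\gamma$ and on the error asked of uniformization. Thus the near-linear barrier known for finite alphabets follows from convexity alone. To our knowledge no such comparison was previously available for general classes.

The proof has two main ingredients.

1. Every class that is hard to learn carries a prior under which a sample from a mixture of independent draws reveals only the first few power sums of the mixing weights.
2. The expected entropy of such mixtures is not determined by finitely many power sums, and the discrepancy is bounded below independently of the class.

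The first ingredient uses strong data processing inequalities and their variational description [14, 15]. It also adapts the construction of Stein kernels from a Poincaré inequality [16, 17]. The second uses Chebyshev nodes to match power sums, a familiar device in moment problems (see, e.g., [18]).

Section 2 reviews uniformization. Section 3 states the results and outlines the proofs. Section 4 gives examples and Section 5 concludes. Complete proofs are in the appendices.

## 2. Uniformization Based Entropy Estimation

### 2.1 The Estimator

Let $\mathcal Q=[0,1]^d$ and let $q$ be a positive density on $\mathcal Q$. Its successive conditional distribution functions form an autoregressive map $f:\mathcal Q\to\mathcal Q$, the Rosenblatt map. It sends $q$ to the uniform distribution and has Jacobian $\prod_j\partial f_j/\partial x_j=q$. If $X\sim p$ and $Z=f(X)$, then
$$H(X)=H(Z)-\mathbb E\log q(X),\qquad H(Z)=-D(p\|q),\tag{1}$$
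where $D$ is the Kullback–Leibler divergence.

The estimators of [1] learn $f$ from part of the data and estimate both terms of (1) from the rest. We use the simplest version considered there, which replaces $H(Z)$ by zero:
$$\widehat H_{\rm U}=-\frac1{M'}\sum_{i=M+1}^{M+M'}\log\widehat q(x^{(i)}).\tag{2}$$
Here $\widehat q$ is any positive density computed from $x^{(1)},\dots,x^{(M)}$.

For a class $\mathcal P$, let $N^*(\varepsilon)$ be the least $N\ge1$ for which some $N$-sample estimator $T$ satisfies
$$\sup_{p\in\mathcal P}\mathbb E_p|T-H(p)|\le\varepsilon .$$
Let $N_{\rm U}(\varepsilon)$ be the least $M+M'$ for which an estimator of the form (2) does so. Either may be infinite, and $N^*\le N_{\rm U}$.

**Assumption 1.** The class $\mathcal P$ satisfies:

(a) $\mathcal P$ is a nonempty convex set of densities on $\mathcal Q$;

(b) every $p\in\mathcal P$ satisfies $p\le B$, where $B\ge e$.

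We write $\ell=\log B$, so that $H(p)\in[-\ell,0]$. Our main bound depends on $B$ only through $\ell$. Densities that are exponentially large in $d$ therefore cost only polynomial factors.

### 2.2 Convergence Analysis

Let $C_M$ be the supremum of the mutual information $I(p;x^{(1)},\dots,x^{(M)})$ over finitely supported priors on $\mathcal P$. The following bound is a standard consequence of [19, 20].

**Proposition 1.** *Under Assumption 1(b), if $\delta\in(0,1)$ and $C_M\le\delta M/3$, then*
$$N_{\rm U}(\delta)\le M+\big\lceil9\delta^{-2}(\log(4B/\delta)+2)^2\big\rceil .$$

*Proof.* By the redundancy–capacity theorem [19], there is a probability measure $q^*$ on $\mathcal Q^M$ with $D(p^{\otimes M}\|q^*)\le C_M$ for all $p\in\mathcal P$. Normalizing its absolutely continuous part, we may assume it is a density.

Let $q_1$ be the average of the $M$ predictive densities $q^*(\cdot\mid x^{(1)},\dots,x^{(j-1)})$. The chain rule and convexity give $\mathbb ED(p\|q_1)\le\delta/3$. Set $\widehat q=(1-\delta/4)q_1+\delta/4$. Then $\mathbb ED(p\|\widehat q)\le2\delta/3$.

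Given the training data, (2) has mean $H(p)+D(p\|\widehat q)$. Moreover $\widehat q\ge\delta/4$ and $\mathbb P_p(\widehat q(X)>Be^s)\le e^{-s}$. Hence $\log\widehat q(X)$ has $L^2$ norm at most $\log(4B/\delta)+2$. The stated number of further samples makes the standard deviation at most $\delta/3$. ∎

## 3. Optimality of Uniformization

### 3.1 A Lower Bound for All Estimators

The quantity that controls uniformization also limits every other estimator.

**Theorem 1.** *For all $\delta,\gamma\in(0,1)$ there is an $\varepsilon>0$, depending only on $\delta$ and $\gamma$, such that under Assumption 1 and for every integer $M\ge1$,*
$$C_M>\delta M\quad\Longrightarrow\quad N^*(\varepsilon)>\frac{\varepsilon M^{1-\gamma}}{\log^2B}.$$

*Proof.* We give the outline here and the details in Appendix A.

1. Choose a prior that maximizes the information in $M$ samples minus a large multiple of the information in a Poisson sample of size $m$. Here $m$ is smaller than $M$ by logarithmic factors. The maximizer is far from a point mass and satisfies a strong data processing inequality (Lemmas 1 and 2).
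2. Deduce a variance inequality that survives tilting of the prior (Lemma 3).
3. Draw $p_1,\dots,p_L$ independently from the prior and sample $N$ points from $\sum_i\lambda_ip_i$. Move the weights while keeping their first $n-1$ power sums fixed. The mean of a bounded statistic then changes by roughly $\sqrt m\,(N/m)^{n/2}$ at most (Lemma 4).
4. After replacing the prior by an averaged version of itself, find such a motion that changes the expected entropy by a constant (Lemmas 5 and 6). An accurate estimator would have to follow this change, which contradicts Step 3. ∎

For estimators with values in $[-\ell,0]$, the proof uses only that the bias is at most $\varepsilon$. The obstruction is therefore one of bias.

**Corollary 1.** *For all $\delta,\gamma\in(0,1)$ there are $\varepsilon>0$ and $C<\infty$, depending only on $\delta$ and $\gamma$, such that under Assumption 1*
$$N_{\rm U}(\delta)\le C\big(N^*(\varepsilon)\log^2B\big)^{1+\gamma}.$$

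*Proof.* Take $\varepsilon$ from Theorem 1 with parameters $\delta/3$ and $\gamma/(1+\gamma)$. If $N^*(\varepsilon)$ is finite, then $M=\lceil(\ell^2N^*(\varepsilon)/\varepsilon)^{1+\gamma}\rceil$ must satisfy $C_M\le\delta M/3$. Apply Proposition 1. ∎

Taking logarithms and letting $\gamma\to0$ gives the high-dimensional form of the result.

**Corollary 2.** *Let classes $\mathcal P_d$ satisfy Assumption 1 with bounds $B_d$. Suppose $a_d\to\infty$ and $\log\log B_d=o(a_d)$. Then, in $[0,\infty]$,*
$$\lim_{\varepsilon\downarrow0}\limsup_{d\to\infty}\frac{\log N_d^*(\varepsilon)}{a_d}=\lim_{\varepsilon\downarrow0}\limsup_{d\to\infty}\frac{\log N_{{\rm U},d}(\varepsilon)}{a_d}.$$

With $a_d=\log d$, the two sample sizes have the same polynomial degree. With $a_d=d$, they have the same exponential rate. A nearest neighbor correction may repair a poorly trained flow, but no correction improves this exponent for the best uniformizing map.

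Theorem 1 also turns any packing into a lower bound.

**Corollary 3.** *Under Assumption 1, suppose $\mathcal P$ contains $e^V$ densities at pairwise $L^1$ distance at least $\alpha>0$, where $V\ge2$. For each $\gamma\in(0,1)$ there is an $\varepsilon=\varepsilon(\alpha,\gamma)>0$ with $N^*(\varepsilon)>\varepsilon V^{1-\gamma}/\log^2B$.*

*Proof.* Two such densities have Hellinger affinity at most $1-\alpha^2/8$. With $M=\lceil16V/\alpha^2\rceil\le18V/\alpha^2$ samples, maximum likelihood identifies a member of the packing with error probability at most $e^{-V}$. Fano's inequality gives $C_M\ge V/2>\alpha^2M/40$. Apply Theorem 1. ∎

Convexity cannot be omitted. Divide $\mathcal Q$ into an even number $S$ of equal cells, and take the uniform densities on unions of $S/2$ cells. All have entropy $-\log2$, although learning one takes order $S$ samples.

The order of limits in Corollary 2 also matters. If the class is fixed and the accuracy tends to zero, bias corrections can improve the rate, as they do for the smooth classes mentioned in Section 1.

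### 3.2 Dependence on the Accuracy

The constant $\varepsilon$ in Theorem 1 comes from a compactness argument. For fixed $\delta$ and $B$ we can determine how it depends on $\gamma$.

**Theorem 2.**

*(a) Fix $\delta\in(0,1)$ and $B\ge e$. There are $A,\varepsilon_0>0$, depending only on $\delta$ and $B$, such that for all $\varepsilon\le\varepsilon_0$ and all classes satisfying Assumption 1,*
$$N_{\rm U}(\delta)\le C(\delta,B,\varepsilon)\,N^*(\varepsilon)^{1+A/\log(1/\varepsilon)}.$$

*(b) Let $\varepsilon\in(0,1/2]$ and $J=\lceil\log_2(2/\varepsilon)\rceil$. For every even $S$ there is a convex class of densities with values in $[1/2,3/2]$ such that*
$$N_{\rm U}(1/16)>S/4,\qquad N^*(\varepsilon)\le C(\varepsilon)S^{1-1/J}.$$

*Proof.* See Appendix B. ∎

Part (b) shows that the order $1/\log(1/\varepsilon)$ in part (a) is sharp for $\delta\le1/16$.

## 4. Examples

### 4.1 Mixtures of Logistic Models

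Fix $k\ge1$ and let $s_j=\operatorname{sign}(x_j-1/2)$. For $\|w\|_2\le1$ put
$$p_w=1+s_d\tanh(a_w),\qquad a_w=\sum_{I\subset\{1,\dots,d-1\},\ |I|=k}w_I\prod_{j\in I}s_j .$$
This is a logistic model with $k$-way interactions and $V_0=\binom{d-1}k$ parameters. Let $\mathcal P_d$ be the convex hull of these densities.

*Lower bound.* There are $2^{V_0}$ parameters at pairwise distance at least $1/2$. For two of them, let $a=a_w-a_{w'}$. Bonami's inequality $\int a^4\le9^k(\int a^2)^2$ [24] and the Paley–Zygmund inequality give $|a|\ge1/4$ on a set of volume at least $9^{-k}/2$. By Chebyshev's inequality, $|a_w|,|a_{w'}|\le3^{k+1}$ outside a set of volume $9^{-k}/4$. The densities are therefore separated in $L^1$ by a constant depending only on $k$. By Corollary 3, for every $\gamma>0$ there is a fixed accuracy that requires $\Omega(d^{k-\gamma})$ samples.

*Upper bound.* Let $\beta\in(0,1)$. By random sampling, each member of $\mathcal P_d$ is within $\beta$ in $L^2$ of an average of $\lceil\beta^{-2}\rceil$ densities $p_w$. Also $\|p_w-p_{w'}\|_2\le\|w-w'\|_2$. Hence there is a $2\beta$-net of log-cardinality $O_\beta(V_0)$. If $q$ is the net point nearest to $p$, the $\chi^2$ bound gives $D(p\|(1-\beta)q+\beta)\le9\beta$. Thus $C_M\le O_\beta(V_0)+9\beta M$, and uniformization needs $O(d^k)$ samples at every fixed accuracy.

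The common exponent in Corollary 2 is therefore $k$.

### 4.2 Unbounded Supports and Noisy Simulators

Let $\mathcal P$ be a convex class on $\mathbb R^d$. Suppose a known positive density $q_0$ satisfies $p\le Bq_0$ and $\operatorname{Var}_p\log q_0\le v$ for all $p\in\mathcal P$. The Rosenblatt map of $q_0$ carries $\mathcal P$ to a class satisfying Assumption 1. By (1), the two entropies differ by a mean that can be estimated within $\varepsilon$ from $\lceil v/\varepsilon^2\rceil$ samples. Corollary 2 therefore also holds on $\mathbb R^d$, provided $\log(1+v_d)=o(a_d)$.

In the experimental design problem of [1], the observation is a simulator output plus Gaussian noise. Suppose the output has an arbitrary law on $[-1,1]^d$ and the noise is $\mathcal N(0,\sigma^2I)$ with $\sigma$ fixed. The possible densities of the observation form a convex class. Taking $q_0=\mathcal N(0,2\sigma^2I)$ gives $\log B=O(d)$ and $v=O(d^2)$. Among all methods that see only the noisy observations, uniformization thus has the optimal exponential rate in the sense of Corollary 2.

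## 5. Conclusion

Over convex classes of bounded densities, estimating entropy to a small constant error is almost as hard as learning a uniformizing map. This justifies the strategy of [1] at the level of sample exponents, without smoothness assumptions.

Two questions remain open. The first is to make $\varepsilon(\delta,\gamma)$ explicit. The second is computational. The map in Proposition 1 need not be efficiently computable, and we do not claim that a particular flow architecture or training algorithm attains its sample size.

## Appendix A. Proof of Theorem 1

### A.1 Definitions and standard results

A *prior* $\rho$ is always finitely supported on densities bounded by $B$. Its mean is $\bar p$. We write $\varphi(t)=t\log t$.

**Definition 1 (Random mixtures).** Let $p_1,p_2,\dots$ be independent with law $\rho$. For a probability vector $\lambda$, put
$$p_\lambda=\sum_i\lambda_ip_i,\qquad h(\lambda)=\mathbb EH(p_\lambda).$$
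For a statistic $T$ on $\mathcal Q^N$, let $\overline T(\lambda)$ be its overall mean when the $N$ points are conditionally i.i.d. from $p_\lambda$. Let $\rho^{(r)}$ be the law of $(p_1+\dots+p_r)/r$, and let $h_r$ be the expected entropy of this average. Note that $H(\bar p)-h_1=I(p;x^{(1)})$.

**Definition 2 (Paths).** An *$n$-path* is a $C^1$ path $\lambda(s)$, $0\le s\le1$, of probability vectors in some $\mathbb R^L$ such that its $\ell^1$ length is at most one and $\sum_i\lambda_i(s)^j$ is constant for $j=1,\dots,n-1$. Its *floor* is $\min_{i,s}\lambda_i(s)$. Its *gap* is $|h(\lambda(1))-h(\lambda(0))|$.

**Definition 3 (Contracting priors).** Fix $m>0$ and $b\in(0,1)$. Let $W$ be the channel that sends $p$ to a Poisson process of intensity $m\tilde p$, where $\tilde p=(1-b)p+b$. A prior $\rho$ is *$\eta$-contracting* for $W$ if
$$D(\rho'W\|\rho W)\le\eta D(\rho'\|\rho)\quad\text{for all }\rho'\ll\rho .$$
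We use the same term for other channels.

For a function of point configurations, write $\Delta_xF(Y)=F(Y+x)-F(Y)$, where $Y+x$ has the point $x$ added. Let $Y$ be a Poisson process with integrable intensity $a$, and let $F$ be bounded. We use three facts from [21].

- **Poincaré inequality:** $\operatorname{Var}F(Y)\le\mathbb E\int(\Delta_xF(Y))^2a(x)\,dx$.
- **Derivative formula:** the derivative of $\mathbb EF(Y)$ when $a$ moves in the direction $a'$ is $\mathbb E\int\Delta_xF(Y)a'(x)\,dx$.
- **Mecke formula:** $\mathbb E\sum_zF(z,Y\setminus z)=\mathbb E\int F(z,Y)\prod_la(z_l)\,dz$, where the sum is over ordered $n$-tuples of distinct points of $Y$.

We also use two classical theorems.

- **Cheeger's inequality** [22]. Suppose that in a finite reversible Markov chain every set of stationary mass $a\le1/2$ has outgoing stationary flow at least $\Phi a$. Then the second eigenvalue is at most $1-\Phi^2/2$.
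- **Marcinkiewicz's theorem** [23]. A law whose characteristic function is the exponential of a polynomial is normal or degenerate.

### A.2 Preliminary lemmas

**Lemma 1.** *Suppose $C_M>\delta M$. Let $\eta>0$ and $m=\eta\delta M/(2\ell)$. For any $b$ there is a prior on $\mathcal P$ that is $\eta$-contracting for $W$ and satisfies $H(\bar p)-h_1\ge\delta/2$.*

*Proof.* Let $V$ be the channel that outputs $M$ samples from $p$. Write $I_V(\rho)$ and $I_W(\rho)$ for the two mutual informations. Choose a finite subset of $\mathcal P$ that supports a prior with $I_V>\delta M$. Among priors on this subset, let $\rho$ maximize the continuous function $\Psi=I_V-\eta^{-1}I_W$.

Comparison with the Poisson process of constant intensity $m$ gives $I_W\le m\max_p\int\varphi(\tilde p)\le m\ell$ for every prior. Therefore
$$M\,(H(\bar p)-h_1)\ge I_V(\rho)\ge\Psi(\rho)\ge\delta M/2 .$$

For $\rho'\ll\rho$ we have $I_V(\rho')=\sum_p\rho'(p)D(V_p\|\rho V)-D(\rho'V\|\rho V)$, and likewise for $W$. Thus
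$$\Psi(\rho')=a(\rho')-D(\rho'V\|\rho V)+\eta^{-1}D(\rho'W\|\rho W),$$
where $a$ is linear. The measure $\rho+s(\rho'-\rho)$ is a prior for small $s$ of either sign. Along this line both divergences are $O(s^2)$, by data processing. Maximality therefore forces $a(\rho')=a(\rho)=\Psi(\rho)$.

Now $\Psi(\rho')\le\Psi(\rho)$ gives
$$D(\rho'W\|\rho W)\le\eta D(\rho'V\|\rho V)\le\eta D(\rho'\|\rho).\qquad∎$$

**Lemma 2.** *If $\rho$ is $\eta$-contracting for $W$, then $\rho^{\otimes L}$ is $\eta$-contracting for $W^{\otimes L}$, and every $\rho^{(r)}$ is $\eta$-contracting for $W$.*

*Proof.* The first statement is the tensorization property of [14]. For an input law $\rho'$, the chain rule and convexity bound the output divergence by
$$\sum_i\mathbb ED(P_{Y_i\mid p_1,\dots,p_{i-1}}\|\rho W)\le\eta\sum_i\mathbb ED(P_{p_i\mid p_1,\dots,p_{i-1}}\|\rho)=\eta D(\rho'\|\rho^{\otimes L}).$$

For the second, lift $\rho'\ll\rho^{(r)}$ to the law on $r$-tuples whose density with respect to $\rho^{\otimes r}$ is $d\rho'/d\rho^{(r)}$ evaluated at the average. This preserves the input divergence. Superposing the $r$ output processes and retaining each point with probability $1/r$ gives the output of $W$ for the average. Data processing completes the proof. ∎

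**Lemma 3.** *Let a law $\Pi$ on a finite set be $\eta$-contracting for a channel $\theta\mapsto Y$. Suppose $R^{-1}\le d\Pi'/d\Pi\le R$, where $R\ge e$ and $\eta\log R\le1/40$. Then, for $\theta\sim\Pi'$ and every bounded $G$,*
$$\operatorname{Var}G(Y)\le32\,\mathbb E\operatorname{Var}(G(Y)\mid\theta).$$

*Proof.* Consider the reversible chain that draws $Y$ given $\theta$ and then redraws $\theta$ from its posterior under $\Pi'$. Let $E$ be a set with $a=\Pi'(E)\in(0,1/2]$, and put $\beta=\Pi'(E\mid Y)$. Let $\nu$ be the output law under $\Pi$. Let $\nu_E$ and $\nu_{E^c}$ be the output laws under $\Pi'$ conditioned on $E$ and on $E^c$.

The stationary flow out of $E$ is
$$\mathbb E\,\beta(1-\beta)=a\,\mathbb E_{\nu_E}(1-\beta).$$
Contraction gives $D(\nu_E\|\nu)\le\eta\log(R/a)$, and the same bound holds for $\nu_{E^c}$. We show that the flow is at least $a/4$.

*Case $a\ge R^{-4}$.* Both divergences are at most $1/8$. By Pinsker's inequality, $\nu_E$ and $\nu_{E^c}$ are within total variation $1/2$ of each other. The flow is at least
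$$\tfrac12\int\min\big(a\,d\nu_E,(1-a)\,d\nu_{E^c}\big)\ge a/4 .$$

*Case $a<R^{-4}$.* Put $u=\log(1/a)>4\log R\ge4$ and $F=\{\beta>1/2\}$. Markov's inequality gives $\nu(F)\le2aR\le e^{-u/2}$. Data processing for the indicator of $F$ gives
$$\nu_E(F)\,u/2\le D(\nu_E\|\nu)+\log2\le u/32+\log2\le u/4 .$$
Hence $\nu_E(F)\le1/2$, and the flow is again at least $a/4$.

By Cheeger's inequality the second eigenvalue is at most $31/32$. The transition operator is $KK^*$, where $KG=\mathbb E[G\mid\theta]$. Thus $\operatorname{Var}\mathbb E[G\mid\theta]\le\frac{31}{32}\operatorname{Var}G$. The law of total variance finishes the proof. ∎

### A.3 Mixtures with equal power sums

**Lemma 4.** *Let $n\ge2$, and let $\rho$ be $\eta$-contracting for $W$ with $\eta\le1/(40n\log(B/b))$. If $N\le m/2$ and $|T|\le1$, then every $n$-path with floor $\lambda_*>0$ satisfies*
$$|\overline T(\lambda(1))-\overline T(\lambda(0))|\le4Nb+2\sqrt m\left(\frac{64nN}{\lambda_*m}\right)^{n/2}.$$

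*Proof.*

*Step 1: Poisson sampling.* Replacing each $p_i$ by $\tilde p_i$ changes $\overline T$ by at most $2Nb$ at each endpoint. We make this replacement.

Let $f(Z)$ be the average of $T$ over ordered $N$-tuples of distinct points of a configuration $Z$, and set $f(Z)=0$ if $Z$ has fewer than $N$ points. If $Z$ is Poisson with intensity $Nq$ for a density $q$, then
$$\mathbb Ef(Z)=\mathbb P(\operatorname{Poi}(N)\ge N)\,\mathbb E_qT .$$
The probability does not depend on $q$ and is at least $1/2$.

Let $\theta=(p_1,\dots,p_L)\sim\rho^{\otimes L}$, and let $Y=(Y_1,\dots,Y_L)$ be the output of $W^{\otimes L}$. Retain each point of $Y_i$ independently with probability $t_i=N\lambda_i/m\le1/2$. Let $Z$ be the union of the retained points. Given $\theta$, it is Poisson with intensity $N\sum_i\lambda_i\tilde p_i$. It suffices to show that $U(t)=\mathbb Ef(Z)$ changes along the path by at most $\sqrt m\,(64nN/(\lambda_*m))^{n/2}$.

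*Step 2: Poincaré inequalities.* Put $\sigma(x)=m\sum_i\tilde p_i(x)$. Define finite measures $\mu_j$ on pairs $(x,Y)$, with $x\in\mathcal Q^j$, by
$$\int g\,d\mu_j=\mathbb E\int_{\mathcal Q^j}g(x,Y)\prod_{l=1}^j\sigma(x_l)\,dx .$$
Let $\bar g(x)$ be the conditional mean of $g$ given $x$ under $\mu_j$. Let $\Delta^ig((x,y),Y)$ be the change in $g(x,Y)$ when the point $y$ is added to $Y_i$.

Given $x$, the law of $Y$ under $\mu_j$ is the output law for the prior $\rho^{\otimes L}$ tilted by $\prod_l\sigma(x_l)$. Since $mLb\le\sigma\le mLB$, the normalized tilt lies in $[R^{-1},R]$ for $j\le n$, where $R=(B/b)^n$. Apply Lemmas 2 and 3 for each $x$. Then apply the Poisson Poincaré inequality given $\theta$, and use $m\tilde p_i\le\sigma$. For bounded $g$ this gives
$$\|g-\bar g\|_{\mu_j}^2\le32\sum_{i=1}^L\|\Delta^ig\|_{\mu_{j+1}}^2.\tag{3}$$

*Step 3: Kernels.* Let $\tau\in L^2(\mu_j)$. By (3), $\langle\tau,g-\bar g\rangle$ is a bounded linear function of the vector $(\Delta^ig)_{i\le L}$. The Riesz theorem gives a unique $(\tau^i)_{i\le L}$ in the closure of the space of these vectors such that
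$$\langle\tau,g\rangle=\langle\tau,\bar g\rangle+\sum_i\langle\tau^i,\Delta^ig\rangle,\qquad\sum_i\|\tau^i\|^2\le32\|\tau\|^2.\tag{4}$$

Define $\tau_i\in L^2(\mu_1)$ by $\langle\tau_i,g\rangle=\mathbb E\int g(x,Y)\,m\tilde p_i(x)\,dx$. The Cauchy–Schwarz inequality gives $\|\tau_i\|^2\le m$. Applying (4) repeatedly produces kernels $\tau_{i_1\dots i_j}\in L^2(\mu_j)$ for $j\le n$, with
$$\sum_{i_2,\dots,i_n}\|\tau_{i_1\dots i_n}\|^2\le32^{n-1}m.\tag{5}$$
The measures $\mu_j$ are invariant under permutations of $Y_1,\dots,Y_L$. By uniqueness in (4), such a permutation acts on the kernels by relabeling their indices.

*Step 4: Cancellation.* Let $g_j(x,Y)$ be the mean of $\Delta_{x_1}\cdots\Delta_{x_j}f(Z)$ over the retention decisions. Then $\Delta^ig_j=t_ig_{j+1}$, and the derivative formula gives $\partial U/\partial t_i=\langle\tau_i,g_1\rangle$. Iterating (4) gives
$$\frac{dU}{ds}=\sum_{j=1}^{n-1}\sum_{i_1,\dots,i_j}\dot t_{i_1}t_{i_2}\cdots t_{i_j}\langle\tau_{i_1\dots i_j},\bar g_j\rangle+\sum_{i_1,\dots,i_n}\dot t_{i_1}t_{i_2}\cdots t_{i_n}\langle\tau_{i_1\dots i_n},g_n\rangle.\tag{6}$$

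Fix $s$ and $j<n$. The function $\bar g_j$ depends on $x$ only, so it is unchanged by permutations of $Y_1,\dots,Y_L$. Hence $\langle\tau_{i_1\dots i_j},\bar g_j\rangle$ depends only on which of the indices coincide. By Möbius inversion it is a linear combination, over partitions of $\{1,\dots,j\}$, of the indicators that the indices are constant on each block.

Each such indicator makes the sum over the indices factor over the blocks. The block containing position 1 has some size $k\le n-1$ and contributes $\sum_i\dot t_it_i^{k-1}$. This is zero on an $n$-path. So only the last sum in (6) remains.

*Step 5: The remainder.* Regard $Y$ as one process on $\mathcal Q\times\{1,\dots,L\}$. The Mecke formula, applied given $\theta$, gives
$$\|g_n\|_{\mu_n}^2=\mathbb E\sum_zg_n(z,Y\setminus z)^2,$$
where the first argument of $g_n$ uses only the locations of the $n$ points $z$.

Given $Y$, the variable $f(Z)$ is a function of independent retention indicators and is bounded by one. Its coefficient in the orthonormal product basis, at the set $\{z_1,\dots,z_n\}$, is
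$$g_n(z,Y\setminus z)\prod_l\sqrt{t(z_l)(1-t(z_l))},$$
where $t(z_l)$ is the retention probability of $z_l$. Each $t_i(1-t_i)$ is at least $N\lambda_*/(2m)$. Parseval's identity therefore yields
$$\|g_n\|_{\mu_n}^2\le n!\left(\frac{2m}{N\lambda_*}\right)^n .$$

Finally, $\|t\|_2\le N/m$ and $\int_0^1\|\dot t\|_1ds\le N/m$. By (5), (6) and the Cauchy–Schwarz inequality, $U$ changes by at most
$$\Big(\frac Nm\Big)^n32^{n/2}\sqrt m\,\Big(\frac{2nm}{N\lambda_*}\Big)^{n/2}=\sqrt m\,\Big(\frac{64nN}{\lambda_*m}\Big)^{n/2}.\qquad∎$$

### A.4 Paths that change the entropy

For $n\ge2$ and $\vartheta\in[0,\pi]$, put
$$y_i(\vartheta)=2+\cos\frac{\vartheta+2\pi i}n,\qquad i=0,\dots,n-1 .$$
Let $g$ be analytic on $[1,3]$, with Chebyshev expansion $g(2+\cos\phi)=\sum_{k\ge0}a_k(g)\cos k\phi$. Summing roots of unity gives
$$\sum_ig(y_i(\vartheta))=n\sum_{l\ge0}a_{ln}(g)\cos l\vartheta.\tag{7}$$
In particular, if this sum is independent of $\vartheta$ for every $n>J$, then $g$ is a polynomial.

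Let $\lambda^n(\vartheta,\vartheta')$ be the vector with the $2n$ entries $y_i(\vartheta)/(4n)$ and $y_i(\vartheta')/(4n)$. By (7), it is a probability vector whose power sums of degree less than $n$ are constant. A segment in $[0,\pi]^2$ gives a path of length at most $\pi/(2n)$. It is thus an $n$-path with floor at least $1/(4n)$.

Let $\xi_i$ be independent nonnegative variables with law $\omega$, finite mean and Laplace transform $\mathcal L(z)=\mathbb Ee^{-z\xi}$. The identity
$$\varphi(t)=\int_0^\infty\big(e^{-ut}-1+t(1-e^{-u})\big)\frac{du}{u^2}$$
gives
$$F_\lambda(\omega):=\mathbb E\Big[\varphi\Big(\sum_i\lambda_i\xi_i\Big)-\sum_i\varphi(\lambda_i\xi_i)\Big]=\int_0^\infty\Big[\prod_i\mathcal L(u\lambda_i)-1+\sum_i\big(1-\mathcal L(u\lambda_i)\big)\Big]\frac{du}{u^2}.\tag{8}$$
Put $\Lambda_\vartheta(u)=\prod_i\mathcal L(uy_i(\vartheta)/(4n))$. The additive terms in (8) cancel in a second difference, which leaves a square:
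$$F_{\lambda^n(\vartheta,\vartheta)}+F_{\lambda^n(\vartheta',\vartheta')}-2F_{\lambda^n(\vartheta,\vartheta')}=\int_0^\infty\big(\Lambda_\vartheta(u)-\Lambda_{\vartheta'}(u)\big)^2\frac{du}{u^2}.\tag{9}$$

**Lemma 5.** *For $\alpha>0$ and $J\ge1$ there are $J'$ and $c>0$, depending only on $\alpha$ and $J$, with the following property. If a prior satisfies $\mathbb E\|p-\bar p\|_1\ge\alpha$, then for some $n\in(J,J']$ there is an $n$-path with floor at least $1/(4n)$ and gap at least $c$.*

*Proof.* Let $\mathcal M$ be the weakly compact space of laws on $[0,\infty)$ with mean at most one. On $\mathcal M$ we have $0\le1-\mathcal L(z)\le\min(z,1)$ for $z\ge0$. For a weight vector of length $L$, the bracket in the integral (8) therefore lies between $0$ and $\min(u^2,L)$. So $F_\lambda$ is continuous on $\mathcal M$.

Let $\omega_x$ be the law of $p(x)/\bar p(x)$ under the prior, and let $\Gamma$ be the law of $\omega_x$ when $x\sim\bar p$. Each $\omega_x$ has mean one. Hence
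$$-h(\lambda)=\text{const}+\sum_i\varphi(\lambda_i)+\int F_\lambda\,d\Gamma,\qquad\int\mathbb E_\omega(1-\xi)_+\,d\Gamma(\omega)\ge\alpha/2,\tag{10}$$
where the constant does not depend on $\lambda$.

Suppose the lemma fails. Take counterexamples with $J'\to\infty$ and $c\to0$, and pass to a weak limit $\Gamma$ of the associated measures on $\mathcal M$. The inequality in (10) persists. For every $n>J$, the function
$$\sum_i\varphi(\lambda_i)+\int F_\lambda\,d\Gamma,\qquad\lambda=\lambda^n(\vartheta,\vartheta'),\tag{11}$$
is constant on $[0,\pi]^2$.

Apply (9) at rational angles and use continuity. For $\Gamma$-almost every $\omega$, the function $\Lambda_\vartheta(u)$ is then independent of $\vartheta$, for all $u$ and all $n>J$. Taking $u=4n$ and using (7), we find that $\log\mathcal L$ is a polynomial on $[1,3]$. By analytic continuation, the characteristic function of $\omega$ is the exponential of a polynomial. Since $\omega$ is supported on $[0,\infty)$, Marcinkiewicz's theorem shows that it is a point mass, at some $w\in[0,1]$.

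For such a law, $F_\lambda=-w\sum_i\varphi(\lambda_i)$. Thus (11) equals $\big(\int(1-w)\,d\Gamma\big)\sum_i\varphi(\lambda_i)$, and the first factor is at least $\alpha/2$. It follows that $\sum_i\varphi(y_i(\vartheta))$ is independent of $\vartheta$ for all $n>J$. By (7), $t\log t$ is a polynomial on $[1,3]$, which is false. ∎

A prior can carry substantial information while its draws are close in $L^1$. The next lemma covers this case too. It is the reason why $\varepsilon$ does not depend on $B$.

**Lemma 6.** *For $\kappa>0$ and $J\ge1$ there are $J'$ and $c\in(0,1)$, depending only on $\kappa$ and $J$, with the following property. If a prior satisfies $h_K-h_1\ge\kappa$ for an integer $K\ge1$, then for some $n\in(J,J']$ there is an $n$-path with floor at least $c/K$ and gap at least $c$.*

*Proof.* Fix distinct positive numbers $\beta_1^0,\dots,\beta_J^0$ with sum one. The map $\beta\mapsto(\sum_i\beta_i^j)_{j\le J}$ has a nonsingular Jacobian at $\beta^0$, by the Vandermonde determinant. For small $s$ we can therefore solve
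$$\sum_i\beta_i(s)^j+s^jK^{1-j}=\sum_i(\beta_i^0)^j,\qquad j=1,\dots,J,$$
with $\beta(0)=\beta^0$ and $\dot\beta$ bounded, uniformly in $K$. Choose $w>0$ small, depending only on $J$. Then
$$(\beta_1(s),\dots,\beta_J(s),s/K,\dots,s/K),\qquad w\le s\le2w,$$
with $K$ copies of $s/K$, is a $(J+1)$-path after reparametrization. Its floor is at least $w/K$.

Put $\alpha=w\kappa/(4(J+1))$. If $\mathbb E\|p-\bar p\|_1\ge\alpha$, use Lemma 5.

Otherwise, group the last $K$ components of the path above into one. The mixture becomes $q=\sum_{k=1}^{J+1}\beta_kq_k$, where $\beta_{J+1}=s$ and $q_{J+1}\sim\rho^{(K)}$. Its expected entropy is
$$(1-s)h_1+sh_K+\mathbb E\sum_k\beta_kD(q_k\|q).$$
Since $\beta_k|q_k-q|\le q$, we have
$$\beta_kD(q_k\|q)\le\beta_k\int\frac{(q_k-q)^2}q\le\|q_k-q\|_1 .$$
By convexity, $q_k$ and $q$ are each within expected $L^1$ distance $\alpha$ of $\bar p$. The last term of the expected entropy thus lies in $[0,2(J+1)\alpha]$. The gap is at least $w\kappa-2(J+1)\alpha=w\kappa/2$. ∎

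### A.5 Completion of the proof

**Lemma 7.** *Let $\delta,\gamma,c\in(0,1)$ and $J'>J\ge8/\gamma$. There is a $c'>0$, depending only on these numbers, with the following property. Suppose that Assumption 1 holds, $C_M>\delta M$, and $1\le N\le c'M^{1-\gamma}/\ell^2$. Then there is a prior $\rho$ on $\mathcal P$ with $H(\bar p)-h_1\ge\delta/2$ such that, under every $\rho^{(r)}$,*
$$|\overline T(\lambda(1))-\overline T(\lambda(0))|\le c/2$$
*for all $T:\mathcal Q^N\to[-\ell,0]$ and all $n$-paths with $J<n\le J'$ and floor $\lambda_*\ge cM^{-\gamma/4}/2$.*

*Proof.* For $c'<1$, the hypothesis on $N$ implies $M\ge1/c'$, $\ell\le\sqrt M$ and $\ell N\le M$. Apply Lemma 1 with
$$b=M^{-2},\qquad\eta=\frac1{40J'\log(BM^2)},\qquad m=\frac{\eta\delta M}{2\ell}.$$
By Lemma 2, every $\rho^{(r)}$ is $\eta$-contracting. For sufficiently small $c'$,
$$\frac{64nN}{\lambda_*m}\le\frac{10240J'^2c'}{c\delta}M^{-3\gamma/4}(1+2\log M)\le M^{-\gamma/2}.$$
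In particular $N\le m/2$. Since $\gamma n/4\ge2$ and $m\le M$, Lemma 4 bounds the difference by
$$\ell\big(4NM^{-2}+2\sqrt M\,M^{-2}\big)\le6/M\le6c' .$$
Take $c'\le c/12$. ∎

*Proof of Theorem 1.* Set $J=\lceil8/\gamma\rceil$, $k_0=\lceil12/\gamma\rceil$ and $\kappa=\delta/(4k_0)$. Take $J'$ and $c$ from Lemma 6, and then $c'$ from Lemma 7. Let
$$\varepsilon=\min(c',\,c/5,\,\delta/12).$$
All these constants depend only on $\delta$ and $\gamma$.

Suppose that $C_M>\delta M$ and that $T$ has error at most $\varepsilon$ with $N\le\varepsilon M^{1-\gamma}/\ell^2$ samples. Clipping $T$ to $[-\ell,0]$ does not increase its error. Take $\rho$ from Lemma 7. By convexity, $\bar p$ and all the mixtures below belong to $\mathcal P$.

Let $K=\lceil M^{\gamma/4}\rceil$ and $r=K^{k_0}\ge M^3$. A sample of $N$ points from an average of $r$ independent draws uses $N$ distinct components, except with probability at most $N^2/r$. When the components are distinct, the points are i.i.d. from $\bar p$. Hence
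$$|h_r-H(\bar p)|\le2\varepsilon+\ell N^2/r\le3\varepsilon\le\delta/4 .$$
It follows that $h_r-h_1\ge\delta/4$. So some $k<k_0$ satisfies $h_{K^{k+1}}-h_{K^k}\ge\kappa$.

Apply Lemma 6 to the prior $\rho^{(K^k)}$. It gives a path with floor at least $c/K\ge cM^{-\gamma/4}/2$ and gap at least $c$. At both endpoints $|\overline T-h|\le\varepsilon$. Lemma 7 now gives $c\le2\varepsilon+c/2<c$, a contradiction. ∎

## Appendix B. Proof of Theorem 2

### B.1 Proof of part (a)

We replace Lemma 5 by an estimate that is quantitative in $J$.

**Lemma 8.** *For $\sigma>0$ there is an integer $A_0$ with the following property. Let $\xi\in[0,1/10]$ have variance at least $\sigma^2$, and let $\psi=\log\mathcal L$ be the logarithm of its Laplace transform. Then for every $J\ge1$,*
$$\max_{J<k\le A_0J}|a_k(\psi)|\ge e^{-A_0J}.$$

*Proof.* Constants in this proof depend only on $\sigma$. For $|z|\le5$ we have $|\mathcal L(z)-1|\le e^{1/2}-1$. So $\psi$ is analytic there and $|\psi|\le2$. Cauchy's estimate, under the substitution $z=2+(\zeta+\zeta^{-1})/2$ with $|\zeta|=e$, gives $|a_k|\le4e^{-k}$.

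The entire function $\mathcal L$ has a zero. Otherwise Hadamard's factorization would give $\mathcal L(z)=e^{az}$, and $\xi$ would be constant. Choose a circle about the origin that encloses a zero and passes through none.

The admissible laws form a weakly compact set, and weak convergence implies locally uniform convergence of $\mathcal L$. By Rouché's theorem and a finite cover, we may take the radius to be at most a constant $R$, with $|\mathcal L|\ge c_1>0$ on the circle.

Let $P$ be the degree-$J$ partial sum of the Chebyshev series of $\psi$, and put $G=\mathcal L'-P'\mathcal L$. By the argument principle, $\oint G/\mathcal L$ has modulus at least $2\pi$. Hence $\max_{|z|\le R}|G|\ge c_1/R$.

Let $\mathcal G(t)$ be the maximum of $|G(2+(\zeta+\zeta^{-1})/2)|$ over $|\zeta|=t$. Fix $t>1$ so that the corresponding ellipse encloses the disk $|z|\le R$. The maximum principle gives $\mathcal G(t)\ge c_1/R$. Since $P$ has degree at most $J$ and bounded Chebyshev coefficients, $\mathcal G(t^2)\le C^J$. The three circles inequality $\mathcal G(t)^2\le\mathcal G(1)\mathcal G(t^2)$ now yields
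$$e^{-C'J}\le\mathcal G(1)\le\max_{[1,3]}|\psi'-P'|\le\sum_{k>J}k^2|a_k| .$$
The last step uses that the $k$-th Chebyshev polynomial has derivative at most $k^2$ on $[-1,1]$.

For large $A_0$, the terms with $k>A_0J$ contribute at most $e^{-C'J}/2$. Some remaining coefficient is therefore at least $e^{-C'J}/(2(A_0J)^3)$. This is at least $e^{-A_0J}$ when $A_0$ is large enough. ∎

Now let a prior satisfy $H(\bar p)-h_1\ge\delta/2$, and let $s(x)$ be the standard deviation of $p(x)$. Jensen's inequality gives
$$\mathbb E\varphi(p(x))-\varphi(\bar p(x))\le\bar p(x)\log\big(1+s(x)^2/\bar p(x)^2\big)\le s(x).$$
Thus $\int s\ge\delta/2$. Since $s\le B/2$, the set $E=\{s\ge\delta/4\}$ has volume at least $\delta/(2B)$.

For $x\in E$ and $v\in[1/20,1/10]$, Lemma 8 applies to $\xi=vp(x)/B$ with $\sigma=\delta/(80B)$. Denote the coefficients by $a_k(x,v)$.

Apply (9) to the law of $p(x)$ and integrate over $x$. This gives
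$$2h(\lambda^n(\vartheta,\vartheta'))-h(\lambda^n(\vartheta,\vartheta))-h(\lambda^n(\vartheta',\vartheta'))=\int_{\mathcal Q}\int_0^\infty(\Lambda_\vartheta-\Lambda_{\vartheta'})^2\frac{du}{u^2}\,dx.\tag{12}$$
Substitute $u=4nv/B$. For $v\in[1/20,1/10]$ we have $\Lambda_\vartheta\ge e^{-n}$ and $du/u^2\ge dv/n$. By (7), $\log\Lambda_\vartheta=n\sum_la_{ln}(x,v)\cos l\vartheta$. By orthogonality, the average of (12) over $[0,\pi]^2$ is at least
$$e^{-2n}\int_E\int_{1/20}^{1/10}a_n(x,v)^2\,dv\,dx .$$

By Lemma 8, these lower bounds sum over $J<n\le A_0J$ to at least $e^{-4A_0J}\delta/(40B)$. Hence there is an integer $A_1=A_1(\delta,B)$ such that, for every $J\ge1$, some $n$-path with $J<n\le A_1J$ has floor at least $1/(4n)$ and gap at least $e^{-A_1J}$.

Choose
$$J=\Big\lfloor\frac{\log(1/(5\varepsilon))}{A_1}\Big\rfloor,\qquad J'=A_1J,\qquad c=e^{-A_1J},\qquad\gamma=8/J .$$
For small $\varepsilon$ we have $J\ge16$. Also $c\ge5\varepsilon$ and $1/(4J')\ge c/2$.

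Suppose that $C_M>\delta M$ and $N^*(\varepsilon)\le c'M^{1-\gamma}/\ell^2$. Lemma 7 with $r=1$ then gives $c\le2\varepsilon+c/2$, which is false. So $C_M\le\delta M$ for some $M\le C\,N^*(\varepsilon)^{1/(1-\gamma)}$, where $1/(1-\gamma)\le1+16/J$. Replace $\delta$ by $\delta/3$ and apply Proposition 1. ∎

### B.2 Proof of part (b)

Divide $\mathcal Q$ into $S$ equal cells. Let $\mathcal P$ consist of the densities that are constant on each cell and take values in $[1/2,3/2]$.

*Lower bound for uniformization.* Pair the cells, and give each pair the values $(1/2,3/2)$ in an independent uniformly random order. With $M\le S/4$ training samples, the unobserved pairs have total volume at least $1/2$, and their orders remain uniform under the posterior.

The error of (2) is at least $\mathbb ED(p\|\widehat q)$, and the Bayes risk for this loss is minimized by the posterior mean. The worst-case error is therefore at least
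$$\tfrac14\big(\varphi(1/2)+\varphi(3/2)\big)>\tfrac1{16}.$$

*Upper bound for entropy estimation.* On $[1/2,3/2]$, the degree-$J$ Taylor polynomial of $\varphi$ at one has error at most $2^{-J}\le\varepsilon/2$. It remains to estimate $\int p^j$ for $2\le j\le J$.

Use the U-statistic with kernel $S^{j-1}\mathbf 1\{\text{all }j\text{ points share a cell}\}$, which is unbiased. Given $i$ of its arguments, the kernel has a conditional mean whose second moment is $O_J(S^{i-1})$. Hoeffding's formula bounds the variance by $C_J\sum_{i=1}^jS^{i-1}/N^i$.

If $N\ge CS^{1-1/J}$ with $C\ge J$, each term of this sum is at most $1/C$. Choosing $C=C(\varepsilon)$ large makes the total error at most $\varepsilon$. ∎
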